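# Entropy Estimation with a Linear Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state machine that reads independent samples is a Markov chain, and whatever it learns must be visible in the long-run law of that chain. We ask how many states such a machine needs to estimate the entropy of a distribution on $n$ symbols within $\varepsilon$, with failure probability $\delta$. At constant accuracy, the best known bounds were $\Omega(n)$ and $O(n\log^4 n)$. (1) We close this gap. At every fixed accuracy, $\Theta(n)$ states are necessary and sufficient, and $O(n)$ samples suffice in expectation. (2) For mutual information on an $n\times n'$ alphabet, the answer is $\Theta(nn')$. (3) On large alphabets, we lower the dependence on accuracy from quadratic to nearly linear: $O(n\varepsilon^{-1}\log^3(1/\varepsilon))$ states suffice. The estimator is a constant-step random walk with an exactly known, discrete Gaussian stationary law. (4) On large alphabets, comparing the entropy with a given threshold takes only $O(n\log^2(1/\varepsilon))$ states.

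**Keywords:** entropy estimation, learning with finite memory, stationary distributions, constant step size, mutual information

## 1 Introduction

Entropy and mutual information are estimated throughout machine learning, and their sample complexity is well understood. At constant accuracy, the entropy of a distribution on $n$ symbols takes $\Theta(n/\log n)$ samples (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). When data arrive as an unending stream, however, the scarce resource is memory. Hellman and Cover (1970) isolated this resource by giving the learner unlimited samples, $S$ states, and an update rule that does not change over time.

Let $S^*(n,\varepsilon,\delta)$ be the least number of states with which such a learner can estimate entropy. Berg, Ordentlich and Shayevitz (2024a) proved that

$$
\Omega\Big(n+\frac{\log n}{\varepsilon}\Big)\;\le\; S^*(n,\varepsilon,\delta)\;\le\; O\Big(\frac{n\log^4 n}{\varepsilon^2\delta}\Big). \tag{1}
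$$

Their lower bound requires $\varepsilon$ to be below a constant. Their upper bound requires $\varepsilon$ to stay above a floor of $10^{-5}$ bits, and they ask whether this floor is an artifact of the algorithm. We address two questions raised by Eq. 1:

- Does estimating entropy take more than $O(n)$ states, the order needed to remember one symbol?
- Must the cost of remembering a symbol be multiplied by the $\varepsilon^{-2}$ cost of averaging?

To see the difficulty, consider the natural estimator. It stores a sample $X$, measures $\log(1/p_X)$ from later samples, and feeds the result into a running average. The measurements range over an interval of length $\log n$, so the average needs about $\varepsilon^{-2}\log^2 n$ states. The symbol and the average are held at the same time, and their state counts multiply.

We avoid this product in two steps. First, we split the entropy into conditional entropies of single bits and estimate them starting from the last bit. The running sum then grows polynomially while the stored prefix shrinks geometrically. Second, we replace averaging by a random walk over candidate answers. We choose its transition probabilities so that its stationary law concentrates on a few grid points, which removes the need for a grid finer than the target accuracy.

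Our results are the following. Entropy is measured in nats, and $C$ denotes absolute constants.

1. For fixed $\delta<1/2$ and $\varepsilon_0>0$, we prove $S^*(n,\varepsilon,\delta)=\Theta(1+ne^{-2\varepsilon})$, uniformly over $\varepsilon\ge\varepsilon_0$. There is no accuracy floor. At fixed accuracy, the machine halts after $O(n)$ samples in expectation.
2. For fixed $\varepsilon<\frac12\ln 2$, mutual information takes $\Theta(nn')$ states. The previous bounds were $O(nn'\log^6(nn'))$ and, under growth conditions, $\Omega(nn'/(\log^3 n\log^3 n'))$.
3. For all $\varepsilon\le 1/2$, we prove $S^*\le Cn\varepsilon^{-1}\ln^3(1/\varepsilon)+(\ln(1/\delta)/\varepsilon)^C$. The leading term does not depend on $\delta$.
4. For testing the entropy against a threshold, the leading term drops to $Cn\ln^2(1/\varepsilon)$.

The first two results are tight. We do not know whether the factor $1/\varepsilon$ in the third is necessary.

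Section 2 reviews earlier work, and Section 3 writes entropy as a sum of coin biases. Section 4 settles the case of fixed accuracy. Section 5 treats small $\varepsilon$.

## 2 Related Work

Our work connects finite-memory inference with entropy estimation.

*Finite-memory inference.* Samaniego (1973) gave an $S$-state estimator for the bias of a coin. Leighton and Rivest (1986) showed that its squared error of order $1/S$ is optimal, and we use it in Section 4. Berg et al. (2022) proved that uniformity testing needs $\Omega(n)$ states by finding two inputs with the same stationary law. Our lower bound is a refinement of their argument. Berg et al. (2024b) survey the area.

*Entropy estimation in small space.* The closest work is Berg et al. (2024a), whose model we adopt. They prove Eq. 1 and the mutual information bounds quoted above. Their estimator uses Morris counters and $\tilde O(n^c)$ samples for any $c>1$.

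Acharya et al. (2019) and Aliakbarpour et al. (2022) use $O(\log(n/\varepsilon))$ bits, which amounts to a higher power of $n/\varepsilon$ in states. A recent preprint on streaming entropy estimation (arXiv:2612.32352) also bounds the minimum memory in bits. Like us, it compares the uniform law with laws of small support.

*Tools.* Splitting a large alphabet with the chain rule is a familiar device; see, for example, Shalev et al. (2022). Making new coins from unknown ones is the Bernoulli factory problem (Keane and O'Brien, 1994). Finite automata can only produce rational functions of the unknown bias (Mossel and Peres, 2005), so we approximate the logarithm by a rational function. Our threshold test is a Bernoulli race in the sense of Dughmi et al. (2017). Treating frequent symbols separately is standard in streaming algorithms, and we do so with the prime fingerprints of Karp and Rabin (1987).

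## 3 Entropy as a Sum of Coin Biases

We first fix the model and then build the components shared by our estimators.

### 3.1 Problem Setup

Let $X_1,X_2,\dots$ be independent draws from an unknown law $p$ on $n\ge2$ symbols. A machine consists of $S$ states, an initial state, a stochastic matrix $K_x$ for each symbol $x$, and an output $\hat H(s)$ for each state $s$. Its state evolves as $M_t\sim K_{X_t}(M_{t-1},\cdot)$. For $0<\delta<1/2$, we define $S^*(n,\varepsilon,\delta)$ as the least $S$ for which some machine satisfies

$$
\sup_p\ \limsup_{t\to\infty}\ \Pr\big(|\hat H(M_t)-H(p)|>\varepsilon\big)\le\delta .
$$

We build machines from *routines*, which halt almost surely in an exit state. Running routines one after another adds their state counts. Storing one of $A$ values during a routine multiplies its count by $A$. The exits of the last routine are absorbing.

### 3.2 A Coin for Each Prefix

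Write symbols as strings of $m=\lceil\log_2n\rceil$ bits. For $0\le j<m$, *level* $j$ consists of the $2^{m-j}$ prefixes of length $m-j$. For a prefix $z$, let $p_z$ be its probability and let $z'$ be $z$ with its last bit flipped. The chain rule gives

$$
H(p)=\sum_{j=0}^{m-1}\ \sum_{z\in\text{level }j}p_{z'}\ln\Big(1+\frac{p_z}{p_{z'}}\Big). \tag{2}
$$

Each term has a good rational approximation. Values at zero are defined by continuity.

**Lemma 1 (Quadrature).** *For every integer $q\ge1$ there are $q^2$ nodes $t_k\in(0,1]$ and weights $\omega_k>0$, with $\sum_k\omega_k\le1$ and $\sum_k\omega_k/t_k\le q$, such that for all $a,b\ge0$,*

$$
f_q(a,b):=\sum_k\omega_k\frac{ab}{b+t_ka}
\qquad\text{satisfies}\qquad
\big|f_q(a,b)-b\ln(1+a/b)\big|\le3\cdot2^{-q}a .
$$

The proof is in Appendix A. Note that $0\le f_q(a,b)\le a$.

The *race at $z$* turns this function into a coin. It picks $k$ with probability $\omega_k$, and returns tails with the remaining probability. Given $k$, it reads samples until one of two things happens:

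- A sample has prefix $z'$. The race returns heads.
- A sample has prefix $z$ and an independent coin of bias $t_k$ succeeds. The race returns tails.

We start a race only after seeing the prefix $z$, so $p_z>0$. The race uses $q^2$ states and returns heads with probability $f_q(p_z,p_{z'})/p_z$. Its expected length is at most $\sum_k\omega_k/(t_kp_z)\le q/p_z$.

### 3.3 Ordering the Levels

Assume $\varepsilon\le1/2$ and let $J=2\lceil\log_2(1/\varepsilon)\rceil$. We divide the levels into $R=\lceil m/J\rceil$ groups, where group $r$ contains the levels $j$ with $(r-1)J\le j<rJ$. The number of prefixes in group $r$ is

$$
N_r\le4n\,2^{-(r-1)J}.
$$

Let $\varepsilon_r$ be the largest power of two not exceeding $\varepsilon/(20r^2)$, so that $\sum_r\varepsilon_r\le\varepsilon/12$. Let $q_r=2\log_2(1/\varepsilon_r)$, which is $O(rJ)$. For $z$ in group $r$, define

$$
f_z=f_{q_r}(p_z,p_{z'}),\qquad F_r=\sum_{z\in\text{group }r}f_z\in[0,J].
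$$

By Lemma 1, $F_r$ differs from the corresponding part of Eq. 2 by at most $3J\varepsilon_r^2$. This is at most $\varepsilon_r$, because $J\le2^{J/2}\le2/\varepsilon$. Hence

$$
\Big|H(p)-\sum_rF_r\Big|\le\varepsilon/12. \tag{3}
$$

The next lemma shows that adding up the groups is cheap if the long prefixes come first.

**Lemma 2 (Ordering).** *Suppose that for each $r$ we have a routine with at most $Br^cN_r$ states whose output is a multiple of $\varepsilon_r$ in $[0,J]$. Running them in the order $r=1,\dots,R$ and returning the sum takes $O_c(Bn)$ states.*

**Proof.** The first routine stores nothing, and $N_1\le4n$. Now let $r\ge2$. Each $\varepsilon_r$ divides the earlier ones, so the sum stored during routine $r$ is a multiple of $\varepsilon_r$ in $[0,(r-1)J]$. The number of its possible values is

$$
A_r\le rJ/\varepsilon_r\le40r^3J/\varepsilon\le40r^32^J .
$$

Since $J\ge2$, we get $A_rN_r\le160\,n\,r^34^{-(r-2)}$. The series $\sum_rBr^cA_rN_r$ is therefore $O_c(Bn)$. ∎

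## 4 Memory Complexity at Fixed Accuracy

We now give matching upper and lower bounds, first for entropy and then for mutual information.

### 4.1 A Constant-Step Estimator

**Theorem 3 (Linear states and samples).** *For $\varepsilon\le1/2$,*

$$
S^*(n,\varepsilon,\delta)\le Cn\,\varepsilon^{-2}\ln^4(1/\varepsilon)\ln(1/\delta).
$$

*The machine halts after at most $Cn\,\varepsilon^{-2}\delta^{-1}\ln^4(1/(\varepsilon\delta))$ samples in expectation.*

**Proof.** Fix a group $r$. We toss a coin $Y$ as follows. Choose one of the group's $J$ levels uniformly, returning tails if that level does not exist. Read a sample, take its prefix $z$ at the chosen level, and run the race at $z$. Then $\Pr(Y=1)=F_r/J$. A toss uses $1+N_rq_r^2$ states and at most $1+N_rq_r/J$ samples in expectation.

We average the tosses with Samaniego's estimator. Let $\delta_r=\delta/(4r^2)$ and $D=\lceil(J/\varepsilon_r)^2\ln(2/\delta_r)\rceil$. Keep a counter $i\in\{0,\dots,D\}$, and after each toss set

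$$
i\leftarrow i+Y-Y',\qquad Y'\sim\mathrm{Bernoulli}(i/D).
$$

For the iterate $i/D$, this is stochastic gradient descent on the squared loss, with constant step $1/D$ and randomized rounding. After each update, halt with probability $\eta=\delta_r/(D(1+\ln D))$. Output $Ji/D$, rounded to a multiple of $\varepsilon_r$.

The counter has the same law as the sum of $D$ bits, one of which is chosen uniformly and overwritten by $Y$ at each update. The expected time to overwrite all bits is at most $D(1+\ln D)$, so we halt earlier with probability at most $\delta_r$. The chosen positions and the number of updates are independent of the tosses. Given that all bits were overwritten, $i$ is therefore $\mathrm{Binomial}(D,F_r/J)$.

By Hoeffding's inequality, the output is within $2\varepsilon_r$ of $F_r$ except with probability $2\delta_r$. With Eq. 3, the sum of the outputs is within $\varepsilon/4$ of $H(p)$ except with probability $2\sum_r\delta_r<\delta$.

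Routine $r$ has $O(DN_rq_r^2)=O(r^7N_rJ^4\varepsilon^{-2}\ln(1/\delta))$ states, so Lemma 2 gives the state bound. It reads $O(rN_r/\eta)$ samples in expectation. Since $N_r$ decays geometrically, summing over $r$ gives the sample bound. ∎

### 4.2 The Lower Bound

Let $P_p=\sum_xp_xK_x$ be the transition matrix under $p$, and let $\mu_0$ be the point mass at the initial state. We write $\bar\nu(p)=\lim_{T\to\infty}T^{-1}\sum_{t<T}\mu_0P_p^t$ for the long-run law, and $u$ for the uniform law on the symbols.

**Lemma 4 (A nearly sparse law with the same long-run behavior).** *Fix an $S$-state machine, $k$ linear functionals of $p$, and $\tau\in(0,1)$. There is a law $p^0$, supported on at most $S+k$ symbols, that agrees with $u$ on the $k$ functionals and for which $p=(1-\tau)p^0+\tau u$ satisfies $\bar\nu(p)=\bar\nu(u)$.*

**Proof.** For $\eta\in(0,1)$, let $\nu_\eta(p)=\eta\sum_{t\ge0}(1-\eta)^t\mu_0P_p^t$. This is the unique solution of $\nu=\eta\mu_0+(1-\eta)\nu P_p$. For fixed $p$, it tends to $\bar\nu(p)$ as $\eta\to0$.

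The condition $\nu_\eta(u)P_p=\nu_\eta(u)P_u$ consists of $S$ linear equations in $p$, whose sum is $\sum_xp_x=1$. Together with $p\ge0$ and the $k$ further equations, it defines a polytope containing $u$. Any vertex $p^\eta$ of this polytope has at most $S+k$ nonzero entries. The mixture $\tilde p^\eta=(1-\tau)p^\eta+\tau u$ also lies in the polytope, so $\nu_\eta(\tilde p^\eta)=\nu_\eta(u)$.

Take a sequence $\eta\to0$ along which $p^\eta$ converges. Call the limit $p^0$, and let $p=(1-\tau)p^0+\tau u$. It remains to show that $\nu_\eta(\tilde p^\eta)-\nu_\eta(p)\to0$.

Both vectors are stationary laws of chains that restart with probability $\eta$. These chains are irreducible on the same set of reachable states, since both inputs have full support. The Markov chain tree theorem (see Leighton and Rivest, 1986) says that the stationary mass of a state is proportional to the total weight of the spanning trees directed toward it. The weight of a tree is the product of its transition probabilities.

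If $\tilde p^\eta$ and $p$ agree entrywise within a factor $e^{\pm s}$, the two stationary laws therefore agree within $e^{\pm2Ss}$, whatever the value of $\eta$. All entries of both inputs are at least $\tau/n$, so $s\to0$. ∎

**Theorem 5 (Memory complexity of entropy).** *For all $\varepsilon>0$ and $\delta<1/2$, we have $S^*(n,\varepsilon,\delta)\ge ne^{-2\varepsilon}$. For fixed $\delta$ and $\varepsilon_0>0$,*

$$
S^*(n,\varepsilon,\delta)=\Theta\big(1+ne^{-2\varepsilon}\big)\qquad\text{uniformly in }n\text{ and }\varepsilon\ge\varepsilon_0 .
$$

**Proof.** Apply Lemma 4 with $k=0$. The states whose output is correct for $u$ have mass above $1/2$ under the common long-run law, and so do those correct for $p$. Some state is thus correct for both, which gives $H(p)\ge\ln n-2\varepsilon$. Since $H(p^0)\le\ln S$ and entropy is uniformly continuous, letting $\tau\to0$ proves the lower bound.

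For $\varepsilon_0\le\varepsilon\le1/2$, the upper bound is Theorem 3. For $\varepsilon>1/2$, discard the last $j=\min\{m,\lfloor(2\varepsilon-1)/\ln2\rfloor\}$ bits of each sample. This lowers the entropy by an amount in $[0,j\ln2]$. Estimate the remaining entropy within $1/2$ and add $\frac j2\ln2$, for a total error of at most $\varepsilon$. The remaining alphabet has at most $\max\{1,4e\,ne^{-2\varepsilon}\}$ symbols, so Theorem 3 completes the proof. ∎

### 4.3 Mutual Information

**Corollary 6.** *Fix $\varepsilon<\frac12\ln2$ and $\delta<1/2$, and let $n,n'\ge2$. Estimating $I(X;Y)$ on an $n\times n'$ alphabet takes $\Theta(nn')$ states.*

**Proof.** We use $I(X;Y)=H(X)+H(Y)-H(X,Y)$ and regard all three variables as having $nn'$ symbols. Take the routines of Theorem 3 with parameters $\varepsilon/3$ and $\delta/3$. Run the three routines for group 1, then the three for group 2, and so on, keeping one signed sum. During group $r$, this sum takes $O(r^3)$ values and each routine has $O(r^7N_r)$ states. The total is $O(nn')$.

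For the lower bound, apply Lemma 4 with the $k=n+n'-2$ functionals that keep both marginals uniform. The mutual information is then $\ln(nn')-H(p)$ under $p$ and zero under $u$. Arguing as in Theorem 5 gives $S+k\ge nn'e^{-2\varepsilon}$. Since $k\le nn'/2$, we obtain $S\ge(e^{-2\varepsilon}-\frac12)nn'$. ∎

The range of $\varepsilon$ cannot be enlarged. When $n'=2$, the constant output $\frac12\ln2$ is always within $\frac12\ln2$ of the truth.

## 5 Higher Accuracy from a Gaussian Stationary Law

The counter in Theorem 3 has about $\varepsilon^{-2}$ values, although only about $\varepsilon^{-1}$ answers are needed. Every value requires its own copy of all the races. We now design a walk that lives directly on the grid of answers.

### 5.1 An Exponential Coin

Let $L=\ln(8m/\delta)$ and $\lambda=L/\varepsilon_R$. A *sweep* of group $r$ visits the group's prefixes in a fixed order. At prefix $z$, it repeats the following step:

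- With probability $1/(1+\lambda)$, move to the next prefix.
- Otherwise, read a sample. If it has prefix $z$, run the race at $z$, and fail if the race returns heads.

The sweep succeeds if it passes every prefix. It uses $O(N_rq_r^2)$ states. Each step at $z$ fails with probability $\lambda f_z/(1+\lambda)$, so the sweep passes $z$ with probability $1/(1+\lambda f_z)$. Its success probability is exactly $e^{-\lambda\Lambda_r}$, where

$$
\Lambda_r=\frac1\lambda\sum_{z\in\text{group }r}\ln(1+\lambda f_z)\in[0,J].
$$

Let $g(y)=y-\lambda^{-1}\ln(1+\lambda y)$. Then

$$
\sum_rF_r=\sum_r\Lambda_r+\Delta,\qquad \Delta=\sum_zg(f_z)\in[0,m]. \tag{4}
$$

Since $g(y)\le\lambda y^2/2$, only frequent prefixes contribute appreciably to $\Delta$. There are few of these, and hashing separates them without storing their names.

**Lemma 7 (Remainder).** *For every $\gamma\in(0,1/2)$, there is a routine with at most $(m\lambda\ln(1/\gamma))^C$ states whose output $\hat\Delta\in[0,m]$ satisfies $|\hat\Delta-\Delta|\le\varepsilon/4$ except with probability $\gamma$.*

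The proof is in Appendix B.

### 5.2 Estimation

**Theorem 8 (Nearly linear dependence on accuracy).** *For $\varepsilon\le1/2$,*

$$
S^*(n,\varepsilon,\delta)\le C\,\frac n\varepsilon\ln^3\frac1\varepsilon+\Big(\frac{\ln(1/\delta)}{\varepsilon}\Big)^C .
$$

**Proof.** For group $r$, we run a walk on the grid $\{0,\varepsilon_r,2\varepsilon_r,\dots,J\}$. From the point $v$, it makes one of two proposals with equal probability:

- Propose $v+\varepsilon_r$, and accept with probability $e^{-\lambda(v+\varepsilon_r/2)}$.
- Propose $v-\varepsilon_r$, and accept if a sweep of group $r$ succeeds.

Proposals outside the grid are rejected. Detailed balance gives $\pi(v+\varepsilon_r)/\pi(v)=e^{\lambda(\Lambda_r-v-\varepsilon_r/2)}$. The stationary law of the walk, observed once per proposal, is therefore

$$
\pi(v)\propto\exp\Big\{-\frac{\lambda}{2\varepsilon_r}(v-\Lambda_r)^2\Big\}. \tag{5}
$$

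Put $\kappa=\lambda\varepsilon_r\ge L\ge\ln16$. In Eq. 5, the grid point nearest to $\Lambda_r$ has weight at least $e^{-\kappa/8}$. The points farther than $2\varepsilon_r$ from $\Lambda_r$ have total weight at most $2\sum_{k\ge2}e^{-\kappa k^2/2}\le3e^{-2\kappa}$. Their stationary probability is thus at most $e^{-\kappa}\le\delta/(8m)$.

After each proposal, we halt with probability $\eta$ and output $v$. Every transition between neighbors has probability at least $\frac12e^{-\lambda J}$, whatever $p$ is. The output law therefore converges to $\pi$ as $\eta\to0$, uniformly in $p$. We fix $\eta$ so that the total variation distance is at most $\delta/(8m)$. The value of $\eta$ does not affect the number of states.

This routine has $O(N_rq_r^2J/\varepsilon_r)=O(r^4N_rJ^3/\varepsilon)$ states. By Lemma 2, running all groups takes $O(nJ^3/\varepsilon)$ states. The sum of the outputs is within $\varepsilon/6$ of $\sum_r\Lambda_r$, except with probability $\delta/4$.

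Last, we store this sum, run Lemma 7 with $\gamma=\delta/2$, and add its output. By Eqs. 3 and 4, the total error is at most $\varepsilon/12+\varepsilon/6+\varepsilon/4<\varepsilon$, except with probability $\delta$.

The stored sum takes at most $RJ/\varepsilon_R+1$ values, and $\lambda\le40m^2L/\varepsilon$. The last stage therefore has at most $(m\ln(1/\delta)/\varepsilon)^{C'}$ states for some constant $C'$. This is at most $m^{2C'}+(\ln(1/\delta)/\varepsilon)^{2C'}$, and $m^{2C'}=O(n)$. ∎

*Remark on confidence and time.* At fixed accuracy, Theorem 8 uses $O(n)$ states even when $\delta=\exp(-n^{1/C})$. The walk may mix very slowly, so this machine does not share the sample guarantee of Theorem 3.

### 5.3 Testing against a Threshold

The factor $1/\varepsilon$ in Theorem 8 comes from having one sweep per grid point. A single comparison needs only one.

**Theorem 9 (Threshold test).** *For every $h\ge0$ and $\varepsilon\le1/2$, a machine with at most $Cn\ln^2(1/\varepsilon)+(\ln(1/\delta)/\varepsilon)^C$ states distinguishes $H(p)\le h-\varepsilon$ from $H(p)\ge h+\varepsilon$ with error probability at most $\delta$.*

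**Proof.** Until it reaches a verdict, the machine repeatedly chooses one of two trials with equal probability:

- Declare "high" with probability $e^{-\lambda h}$.
- Run Lemma 7 with $\gamma=e^{-\lambda m}$, and continue the trial with probability $e^{-\lambda\hat\Delta}$. Then forget $\hat\Delta$, sweep every group, and declare "low" if all sweeps succeed.

Since $\gamma\le\min\{\frac12,e^{-\lambda\Delta}\}$, we have

$$
\tfrac12e^{-\lambda(\Delta+\varepsilon/4)}\le\mathbb E\,e^{-\lambda\hat\Delta}\le2e^{-\lambda(\Delta-\varepsilon/4)} .
$$

By Eqs. 3 and 4, the log-odds of "low" against "high" are within $\lambda\varepsilon/3+\ln2$ of $\lambda(h-H(p))$. As $\lambda\varepsilon\ge20L$, the correct verdict has odds at least $1/\delta$.

The sweeps use $O(\sum_rN_rq_r^2)=O(nJ^2)$ states. The remaining states are counted as in Theorem 8. ∎

For $h=\ln n-\varepsilon$, the proof of Theorem 5 shows that this test needs at least $ne^{-2\varepsilon}$ states. In the worst case over $h$, Theorem 9 is thus optimal on large alphabets up to the factor $\ln^2(1/\varepsilon)$.

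## 6 Conclusions

We determined the memory complexity of entropy and mutual information at fixed accuracy. Up to a constant factor, both take as many states as storing one observation. Equivalently, entropy estimation takes $\log_2n+O(1)$ bits. On large alphabets, a walk with a Gaussian stationary law also reduces the cost of accuracy from $\varepsilon^{-2}$ to nearly $\varepsilon^{-1}$.

We have not determined the joint dependence on $n$ and $\varepsilon$ as $\varepsilon\to0$. On large alphabets, it lies between $n$ and $n\varepsilon^{-1}\ln^3(1/\varepsilon)$, up to constants. Theorem 9 shows that a reduction from a single threshold test cannot close this gap. A lower bound of order $n/\varepsilon$ would have to use the fact that an estimator has many possible outputs.

## Appendix A. Proof of Lemma 1

The claim is trivial if $a=0$ or $b=0$. Otherwise let $\phi(t)=b/(b+ta)\in[0,1]$, so that $b\ln(1+a/b)=a\int_0^1\phi(t)\,dt$.

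We use the $q$-point Gauss–Legendre rule on each interval $[\tau,2\tau]$, for $\tau=2^{-1},\dots,2^{-q}$. Its nodes lie in the interval, its weights are positive and sum to $\tau$, and it integrates polynomials of degree below $2q$ exactly. Hence $\sum_k\omega_k\le1$, and each interval contributes at most $1$ to $\sum_k\omega_k/t_k$.

On $[\tau,2\tau]$, put $t_0=3\tau/2$ and $y=a(t-t_0)/(b+t_0a)$. Then $|y|\le1/3$ and $\phi(t)=\phi(t_0)/(1+y)$. It follows that

$$
\Big|\phi(t)-\phi(t_0)\sum_{i<q}(-y)^i\Big|=|y|^q\phi(t)\le3^{-q}.
$$

The approximant is a polynomial in $t$ of degree below $q$, so the quadrature error on this interval is at most $2\tau3^{-q}$. The omitted interval $[0,2^{-q}]$ contributes at most $2^{-q}$. The total error for $\int_0^1\phi$ is at most $2\cdot3^{-q}+2^{-q}\le3\cdot2^{-q}$. ∎

## Appendix B. Proof of Lemma 7

*One level.* Fix a level $j$ in group $r$, and write $f=f_{q_r}$. Index the sibling pairs at this level by integers $0\le y<2^m$. Let $a_y,b_y$ be the probabilities of the two siblings, and let $w_y=a_y+b_y$. The level contributes

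$$
\Delta_j=\sum_y\rho(a_y,b_y),\qquad\rho(a,b)=g(f(a,b))+g(f(b,a)).
$$

We have $0\le\rho(a,b)\le\min\{a+b,\lambda(a+b)^2\}$. Moreover, $0\le g'\le1$, $0\le\partial_af\le1$, and $0\le\partial_bf\le\sum_k\omega_k/t_k\le q_r$. Thus $\rho$ is Lipschitz in the $\ell_1$ norm with constant $q_r+1\le1/\varepsilon_r\le\lambda$.

*Hashing.* Let $\tau=\varepsilon/(32m\lambda)$ and $M=\lceil m/\tau^2\rceil$. Let $\ell$ be uniform among the first $M$ primes. Two distinct indices are congruent modulo at most $m$ primes, so they collide with probability at most $\tau^2$. Merging the pairs in each residue class gives

$$
\Delta_j^\ell=\sum_{i=0}^{\ell-1}\rho\Big(\sum_{y\equiv i}a_y,\ \sum_{y\equiv i}b_y\Big).
$$

Call $y$ *heavy* if $w_y>\tau$, and *light* otherwise. Call $y$ *spoiled* if it collides with a heavy index other than itself. There are at most $1/\tau$ heavy indices, so the expected mass of the spoiled indices is at most $\tau$. Setting their masses to zero changes each of $\Delta_j$ and $\Delta_j^\ell$ by at most $\lambda\tau$ in expectation.

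After this change, every remaining heavy index is alone in its class and contributes equally to both sums. The light indices contribute between $0$ and $\lambda\tau$ to the first sum. Their expected contribution to the second is nonnegative and at most

$$
\lambda\sum_{y,y'\text{ light}}w_yw_{y'}\Pr(y\equiv y')\le\lambda(\tau+\tau^2).
$$

Therefore $|\Delta_j-\mathbb E_\ell\Delta_j^\ell|\le4\lambda\tau$. Summing over levels gives $|\Delta-\sum_j\mathbb E_\ell\Delta_j^\ell|\le\varepsilon/8$.

*The routine.* The quantity $\sum_j\mathbb E_\ell\Delta_j^\ell$ is a deterministic sum over triples $(j,\ell,i)$. The $M$th prime is $O(M^2)$, so the sum has $T=O(mM^3)$ terms. Each term lies in $[0,1]$ and is a $\lambda$-Lipschitz function of the probabilities of two known disjoint events.

We process the terms one at a time. For each, we read $\lceil(32T\lambda/\varepsilon)^2\ln(4T/\gamma)\rceil$ fresh samples and count the two events. We evaluate the term at the empirical frequencies, round it to the nearest multiple of $\varepsilon/(8T)$, and add it to a running sum.

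By Hoeffding's inequality, all $2T$ frequencies are within $\varepsilon/(32T\lambda)$ of their means except with probability $\gamma$. In that case, estimation and rounding each add at most $\varepsilon/16$ to the error, and the sum is within $\varepsilon/4$ of $\Delta$. Clipping it to $[0,m]$ cannot increase the error.

The state consists of the term index, three counters, and the running sum. Since $1/\varepsilon\le\lambda$, each takes a number of values polynomial in $m\lambda\ln(1/\gamma)$. ∎
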